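# Data-Enhanced Robust Analysis for Exponentially Decaying Uncertainties of Unknown Order, Tight up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known linear system in feedback with a multivariable linear time-invariant uncertainty of unknown, possibly infinite, order. We assume that a decay rate $\rho<1$ and a corresponding gain bound $\gamma$ are known. We also assume that the input and output of the uncertainty have been recorded, from rest or in steady state, up to an equation error of Euclidean norm at most $\varepsilon$. From one Stein equation we construct a linear fractional representation with a single norm-bounded block that absorbs these data. If the resulting interconnection is robustly stable, then the loop is stable for all compatible uncertainties. If it is not, then the loop is destabilized by an uncertainty that is compatible with the same data for the bounds $2\gamma$ and $8\varepsilon$. The same holds for bounds on the energy gain. The factors do not depend on the dimensions, the input, the horizon or $\rho$. For uncertainties with complex coefficients, robust stability of the new interconnection is equivalent to a linear matrix inequality, and robust stabilization to an $H_\infty$ problem. For real coefficients these conditions are sufficient, and we give an equivalent frequency-wise test.

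## 1. INTRODUCTION

Direct data-driven methods aim at guarantees for all systems that could have generated a given set of measurements. For linear time-invariant (LTI) systems with a known bound on the order, this is well understood. The matrix S-lemma gives non-conservative conditions for quadratic stabilization from state data (van Waarde et al., 2022), and there are extensions to input-output data (van Waarde et al., 2024; Li et al., 2024; Kristović et al., 2026). Unmodeled dynamics, however, come without an order bound. This raises two questions:

- Can finitely many noisy samples of an uncertainty of *unknown order* be turned into a description that the tools of robust control accept?
- Can this be done with a *converse*, so that a failed test points to an actual system that explains the data and violates the specification?

Our starting point is the paper by Holicki and Scherer (2022). Building on Berberich et al. (2023), they lift a linear fractional representation (LFR) and derive multipliers from an input-output trajectory. Their test is sufficient, is restricted to constant parameters, and grows with the horizon. They name more general unknown components and long horizons as open issues.

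Dynamic uncertainties and data have also been studied in model validation (Poolla et al., 1994) and $H_\infty$ identification (Helmicki et al., 1991; Zhou and Kimura, 1993; Chen and Nett, 1995; Milanese and Taragna, 2005). We take our prior from that literature, where the noise-free case is settled by interpolation theory. With noise, its optimality results concern the identification error and give no converse for a given multivariable loop. Zhou (2000) models the noise by a second bounded transfer function and parametrizes the unfalsified plants by an LFR with a structured parameter. For convex uncertainty sets that enter with rank one, exact design is an infinite-dimensional convex problem (Rantzer and Megretski, 1994). Recent nonparametric designs, such as those of Tu et al. (2017) and Spin et al. (2026), rest on sufficient conditions for robust stability.

We answer both questions for multivariable uncertainties with a known decay rate and gain bound, whose input and output are known up to an energy-bounded equation error. We replace the uncertainty by an explicit LFR with one unstructured block. For stability and energy gain in any LTI interconnection, this costs at most a factor $2$ in the gain bound and $8$ in the noise bound. The factor $2$ can be lowered to $1+\delta$, with a noise factor depending only on $\delta$. We know of no earlier description of this kind with a converse that is uniform in the dimensions, the data and the decay rate.

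The number of added states can be bounded so that the horizon enters only through the signal-to-noise ratio. We also show that a strict gain bound alone is not enough, since data on a finite horizon are then of no help.

*Outline.* Section 2 introduces the setting and recalls the classical solution for noise-free data. Section 3 contains the main results, the resulting tests, the treatment of long horizons and a discussion of the assumptions. An example and conclusions follow in Sections 4 and 5.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $R^+$ for the pseudoinverse and $\sigma_2$ for the second largest singular value. Transfer matrices are power series $F(\lambda)=\sum_{j\ge0}F_j\lambda^j$ in the delay $\lambda$. We set $\|F\|_\infty:=\sup_{|\lambda|<1}\|F(\lambda)\|$, $\|F\|_2^2:=\sum_j\|F_j\|_F^2$ and

$$F[Z,S]:=\sum_{j\ge0}F_jZS^j .$$

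We fix $\mathbb F\in\{\mathbb R,\mathbb C\}$. The class $\mathcal S$ consists of all matrix functions $F$ of the appropriate size that are analytic in the open unit disc, have coefficients in $\mathbb F$ and satisfy $\|F\|_\infty\le1$. Statements hold for both fields unless one is specified.

## 2. NOISE-FREE DATA

### 2.1 Linear Fractional Representations

For known real matrices, consider the interconnection

$$\begin{pmatrix}x(k+1)\\ z(k)\\ e(k)\end{pmatrix}=\begin{pmatrix}A&B_w&B_d\\ C_z&D_{zw}&D_{zd}\\ C_e&D_{ew}&D_{ed}\end{pmatrix}\begin{pmatrix}x(k)\\ w(k)\\ d(k)\end{pmatrix},\qquad w(k)=\sum_{j\ge0}\Delta_jz(k-j).\tag{1}$$

It may differ from the configuration in which the data were collected. For $0\le\rho<1$, let

$$\mathbf B_\rho:=\{\lambda\mapsto F(\rho\lambda):F\in\mathcal S\}.$$

**Assumption 1.** We know $\rho\in[0,1)$ and $\gamma>0$ such that the true uncertainty satisfies $\Delta_*\in\gamma\mathbf B_\rho$.

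Every exponentially stable LTI system belongs to such a set. Any $\Delta\in\gamma\mathbf B_\rho$ satisfies $\|\Delta_j\|\le\gamma\rho^j$, and $\rho=0$ corresponds to a constant full block.

We call (1) *stable* if

$$H_\Delta(\lambda):=\begin{pmatrix}I-\lambda A&-\lambda B_w\\ -\Delta(\lambda)C_z&I-\Delta(\lambda)D_{zw}\end{pmatrix}$$

is nonsingular for all $|\lambda|\le1$. This includes well-posedness, and $A$ need not be Schur stable. The *energy gain* of a stable interconnection is $\|G_\Delta\|_\infty$, where $G_\Delta$ is the transfer matrix from $d$ to $e$.

### 2.2 Incorporating Data

**Assumption 2.** We know $\varepsilon\ge0$ and real matrices $\mathcal D=(Z,W,S)$ of sizes $n_z\times h$, $n_w\times h$ and $h\times h$ such that $\|S\|\le1$ and $\|W-\Delta_*[Z,S]\|_F\le\varepsilon$.

For a trajectory that starts at rest, the columns of $Z$ and $W$ are the samples of $z$ and $w$, and $S$ is the shift with $ZS=(0\ \ z(0)\ \cdots\ z(h-2))$. A periodic steady state corresponds to a cyclic shift, and frequency response samples to rotations. Several experiments are combined with a block diagonal $S$. No excitation condition is imposed.

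In the following two situations, $\varepsilon$ is exactly a bound on the norm of the noise sequence $n$.

- *A stable plant with output noise*, $y=\Delta_*r+n$. Here $z=r$ and $w=y$.
- *A possibly unstable autoregressive plant of unknown lag*, $y=\Delta_*z+n$ with $z(k)=\mathrm{col}(y(k-1),r(k-1))$. Here $w=y$.

General LFRs are discussed in Subsection 3.6. The set of compatible uncertainties is

$$\mathbf\Delta_{\mathcal D}(\gamma,\varepsilon):=\{\Delta\in\gamma\mathbf B_\rho:\|W-\Delta[Z,S]\|_F\le\varepsilon\}.$$

### 2.3 A Basic Interpolation Result

This subsection is classical (Arov and Grossman, 1992; Foias et al., 1998). We give the argument because its details are needed later. We use two facts about Hilbert spaces over $\mathbb F$.

*Realizations* (Foias et al., 1998). If $V=\left(\begin{smallmatrix}V_{11}&V_{12}\\ V_{21}&V_{22}\end{smallmatrix}\right):\mathcal X\oplus\mathbb F^m\to\mathcal X\oplus\mathbb F^p$ is a contraction, then

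$$F_V(\mu):=V_{22}+\mu V_{21}(I-\mu V_{11})^{-1}V_{12}$$

belongs to $\mathcal S$. Every $F\in\mathcal S$ equals $F_V$ for some isometry $V$. For real $F$, restrict a complex realization to the closed real span of the states reached by real inputs.

*Parrott's theorem* (Parrott, 1978). If the first block row and the first block column of a $2\times2$ operator matrix are contractions, then the remaining block can be chosen to make the whole matrix a contraction. The real case follows by taking real parts.

Let $Y,W,\Lambda$ be real matrices with $h$ columns, where $\Lambda$ is square and $\|\Lambda\|<1$. Consider the convex set

$$\mathcal I:=\{F\in\mathcal S:F[Y,\Lambda]=W\}$$

and the unique solution $P$ of the Stein equation

$$P-\Lambda^\top P\Lambda=Y^\top Y-W^\top W.\tag{2}$$

If $P\succeq0$, factor $P=T^\top T$ with $T\in\mathbb R^{\nu\times h}$ of full row rank and set

$$R_1:=\begin{pmatrix}T\Lambda\\ Y\end{pmatrix},\qquad R_2:=\begin{pmatrix}T\\ W\end{pmatrix},\qquad U_0:=R_2R_1^+ .$$

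Let the columns of $K_i$ form an orthonormal basis of $\ker R_i^\top$. By (2), $R_1^\top R_1=R_2^\top R_2$, so $U_0$ is a partial isometry with $U_0R_1=R_2$. A contraction that is isometric on a subspace maps the orthogonal complement into the orthogonal complement of the image. Hence the contractions $U$ with $UR_1=R_2$ are exactly the matrices $U_0+K_2GK_1^\top$ with $\|G\|\le1$.

**Lemma 3.** The set $\mathcal I$ is nonempty if and only if $P\succeq0$. In this case, each of the following is equivalent to $F\in\mathcal I$.

(a) $F=F_V$ for a contraction $V$ with state space $\mathbb F^\nu\oplus\mathcal X_1$ such that

$$V\,\mathrm{col}(T\Lambda,0,Y)=\mathrm{col}(T,0,W).\tag{3}$$

(b) $F(\mu)=F_{U(\mu)}(\mu)$, where $U(\mu)=U_0+K_2G(\mu)K_1^\top$ for some $G\in\mathcal S$.

**Proof.** For a contraction $V$, the equation $\tilde T=V_{11}\tilde T\Lambda+V_{12}Y$ has the unique solution $\tilde T=\sum_jV_{11}^jV_{12}Y\Lambda^j$. It satisfies $V_{21}\tilde T\Lambda+V_{22}Y=F_V[Y,\Lambda]$. Thus $F_V\in\mathcal I$ if and only if

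$$V\,\mathrm{col}(\tilde T\Lambda,Y)=\mathrm{col}(\tilde T,W)\quad\text{for some }\tilde T.$$

In particular, (a) implies $F\in\mathcal I$, and $P\succeq0$ implies $F_{U_0}\in\mathcal I$.

Conversely, let $F\in\mathcal I$ and take an isometric realization $V$. The last display shows that $\tilde T^*\tilde T$ solves (2), so $P=\tilde T^*\tilde T\succeq0$. Identifying the range of $\tilde T$ with $\mathbb F^\nu$ gives (a).

If (a) holds, eliminating the state in $\mathcal X_1$ yields some $U\in\mathcal S$ with $F(\mu)=F_{U(\mu)}(\mu)$. By (3), $U(\mu)R_1=R_2$, which gives (b) with $G=K_2^\top UK_1$. If (b) holds, inserting a contractive realization of $G$ yields a contraction $V$. It satisfies (3) because $K_1^\top R_1=0$. ∎

Now take $\Lambda=\rho S$. For a real matrix $J$, consider the LFR

$$\begin{pmatrix}\xi(k+1)\\ w(k)\end{pmatrix}=\begin{pmatrix}\rho I&0\\0&I\end{pmatrix}\left[U_0\begin{pmatrix}\xi(k)\\ Jz(k)\end{pmatrix}+K_2\tilde w(k)\right],\qquad \tilde z(k)=K_1^\top\begin{pmatrix}\xi(k)\\ Jz(k)\end{pmatrix},\qquad \tilde w=\Omega\tilde z.\tag{4}$$

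By Lemma 3(b), as $\Omega$ ranges over $\mathbf B_\rho$, its transfer matrix from $z$ to $w$ ranges over the convex set

$$\hat{\mathbf\Delta}:=\{\lambda\mapsto F(\rho\lambda)J:F\in\mathcal I\}.$$

For $Y=\gamma Z$ and $J=\gamma I$, we obtain $\hat{\mathbf\Delta}=\mathbf\Delta_{\mathcal D}(\gamma,0)$. Noise-free data can thus be absorbed into the LFR without loss.

## 3. NOISY DATA

### 3.1 Incorporating the Noise

Let $\varepsilon>0$. An exact description with one unstructured block is now impossible in general. Already for a complex scalar parameter, the compatible set is the intersection of two discs, while such an LFR generates a disc.

We choose $\hat\gamma,\hat\varepsilon>0$ with

$$(\gamma/\hat\gamma)^2+(\varepsilon/\hat\varepsilon)^2\le1\tag{5}$$

and construct $\mathcal I$, the LFR (4) and $\hat{\mathbf\Delta}$ from

$$Y:=\begin{pmatrix}\hat\gamma Z\\ \hat\varepsilon I_h\end{pmatrix},\qquad J:=\begin{pmatrix}\hat\gamma I_{n_z}\\0\end{pmatrix},\qquad\Lambda:=\rho S.\tag{6}$$

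The Stein equation becomes

$$P-\rho^2S^\top PS=\hat\gamma^2Z^\top Z+\hat\varepsilon^2I-W^\top W.$$

The last $h$ columns of $F\in\mathcal I$ play the role of the noise matrix. This matrix is constant, but the relaxation allows it to be dynamic. A direct estimate only bounds the resulting equation error by $\hat\varepsilon\sqrt{n_w/(1-\rho^2)}$. We show next that both $n_w$ and $\rho$ can be removed from this bound at any single frequency and in any single output direction.

### 3.2 Two Auxiliary Results

The first lemma removes the dimension. It reproduces a directional value of one interpolant by a rank-two modification of any other.

**Lemma 4.** Let $F_*,F\in\mathcal I$, $|\mu_0|<1$ and $u\in\mathbb C^{n_w}$. Then there is some $F'\in\mathcal I$ with

$$u^*F'(\mu_0)=u^*F(\mu_0)\qquad\text{and}\qquad\operatorname{rank}(F'(\mu)-F_*(\mu))\le2\quad\text{for all }|\mu|<1.$$

**Proof.** Take realizations $V^\circ$ of $F_*$ and $V$ of $F$ as in Lemma 3(a). After padding with zeros, they have the same state space $\mathcal X$ and both satisfy (3). Define the complex-valued functionals

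$$p:=u^*V_{21}(I-\mu_0V_{11})^{-1},\qquad\ell:=(\mu_0p\ \ \ u^*).$$

Then $\ell V=(p\ \ \ u^*F(\mu_0))$. If a contraction $V'$ satisfies $\ell V'=\ell V$, the first component of this equation gives $p=u^*V'_{21}(I-\mu_0V'_{11})^{-1}$. The second then gives $u^*F_{V'}(\mu_0)=u^*F(\mu_0)$.

Let $\Pi$ be the orthogonal projection of $\mathcal X\oplus\mathbb F^{n_w}$ onto $(\ker\ell)^\perp$. Its rank over $\mathbb F$ is at most two, so $\mathcal K:=\ker\Pi(V-V^\circ)$ has codimension at most two. Decompose the domain as $\mathcal K\oplus\mathcal K^\perp$ and the target as $\operatorname{im}\Pi\oplus\ker\Pi$. Prescribe the first block row to be $\Pi V$ and the first block column to be $V^\circ|_{\mathcal K}$. These are contractions that agree in their common block. Parrott's theorem yields a contraction $V'$ with

$$\Pi V'=\Pi V,\qquad V'|_{\mathcal K}=V^\circ|_{\mathcal K}.$$

The first identity implies $\ell V'=\ell V$, so $F':=F_{V'}$ has the required value. By (3), the range of $\mathrm{col}(T\Lambda,0,Y)$ lies in $\mathcal K$. Hence $V'$ satisfies (3) and $F'\in\mathcal I$. Finally, $V'-V^\circ$ has rank at most two, and

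$$F'(\mu)-F_*(\mu)=\begin{pmatrix}\mu V'_{21}(I-\mu V'_{11})^{-1}&I\end{pmatrix}(V'-V^\circ)\begin{pmatrix}\mu(I-\mu V^\circ_{11})^{-1}V^\circ_{12}\\ I\end{pmatrix}.\qquad∎$$

The second lemma removes the decay rate. Peak functions for which $|\varphi|+|1-\varphi|$ is close to one are known from the theory of uniform algebras; see, e.g., Cascales et al. (2013). We also need their energy to be of order $1-\rho^2$.

**Lemma 5.** Let $|\mu_0|=\rho$ and $\delta\in(0,1]$. For each of (i) and (ii), there is a scalar function $\varphi$ with real coefficients, analytic near the closed unit disc, such that $\varphi(\mu_0)=1$ and

(i) $|1-\varphi|+\sqrt2|\varphi|\le2$ on the disc and $\|\varphi\|_2^2\le3.6\,(1-\rho^2)$;

(ii) $|1-\varphi|+|\varphi|\le1+\delta/3$ on the disc and $\|\varphi\|_2^2\le\frac{\delta}{18}e^{4\pi/\sqrt\delta}(1-\rho^2)$.

**Proof.** The Blaschke product

$$b(\mu):=\frac{(\mu-\mu_0)(\mu-\bar\mu_0)}{(1-\bar\mu_0\mu)(1-\mu_0\mu)}$$

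has real coefficients and satisfies $b(\mu_0)=0$ and $b(0)=\rho^2$. We take $\varphi=a\circ b$ for a function $a$ with $a(0)=1$ and $a(1)=0$.

(i) Let $a(x):=(1-x)/(1-\frac23x)$. On the unit circle,

$$|1-a|^2+\tfrac23|a|^2=1.$$

The Cauchy–Schwarz inequality and the maximum principle give the first bound. The same identity reads $|a|^2=\frac65\operatorname{Re}a$. Therefore

$$\|\varphi\|_2^2=\tfrac65\varphi(0)=\tfrac65a(\rho^2)\le3.6\,(1-\rho^2).$$

(ii) Let

$$a:=\cos^2\psi,\qquad\psi(x):=\tfrac{\sqrt\delta}{2}\operatorname{artanh}(sx),\qquad s:=\tanh(\pi/\sqrt\delta).\tag{7}$$

Then $\psi(0)=0$, $\psi(1)=\pi/2$ and $|\operatorname{Im}\psi|\le\pi\sqrt\delta/8$ on the closed disc. Hence

$$|a|+|1-a|=\cosh(2\operatorname{Im}\psi)\le\cosh(\pi\sqrt\delta/4)\le1+\delta/3.$$

The last step uses convexity in $\delta$ and $\cosh(\pi/4)<4/3$. Moreover,

$$|a'|=2|\sin\psi\cos\psi|\,|\psi'|\le\frac43\cdot\frac{\sqrt\delta}{2}\cdot\frac{s}{1-s^2}=\frac{\sqrt\delta}{3}\sinh\frac{2\pi}{\sqrt\delta}\le\frac{\sqrt\delta}{6}e^{2\pi/\sqrt\delta}.$$

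Since $a(1)=0$, we have $|\varphi|\le\|a'\|_\infty|1-b|$. The claim follows from $\|1-b\|_2^2=2(1-\rho^2)$. ∎

### 3.3 Main Result

We use either row of the following table, where $\delta\in(0,1]$.

| | $\hat\gamma$ | $\hat\varepsilon$ | $\gamma'$ | $\varepsilon'$ |
|---|---|---|---|---|
| (i) | $\sqrt2\,\gamma$ | $\sqrt2\,\varepsilon$ | $2\gamma$ | $7.5\,\varepsilon$ |
| (ii) | $(1+\delta/2)\gamma$ | $\sqrt{2/\delta}\,\varepsilon$ | $(1+\delta)\gamma$ | $\min\{e^{2\pi/\sqrt\delta},\ 5/\sqrt{\delta(1-\rho^2)}\}\,\varepsilon$ |

Both rows satisfy (5). For (ii), note that $(1+\delta/2)^{-2}+\delta/2$ is convex and is at most one at $\delta=0$ and $\delta=1$.

**Theorem 6.** Let Assumptions 1 and 2 hold with $\varepsilon>0$, and use (6) with a row of the table. Then $P\succeq0$ and the following hold.

(a) $\mathbf\Delta_{\mathcal D}(\gamma,\varepsilon)\subset\hat{\mathbf\Delta}$.

(b) For every $\Delta\in\hat{\mathbf\Delta}$, $|\lambda_0|=1$ and $u\in\mathbb C^{n_w}$, there is some $\Delta'\in\mathbf\Delta_{\mathcal D}(\gamma',\varepsilon')$ with $u^*\Delta'(\lambda_0)=u^*\Delta(\lambda_0)$.

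**Proof.** *Inclusion:* Let $\Delta\in\mathbf\Delta_{\mathcal D}(\gamma,\varepsilon)$. Write $\Delta(\lambda)=\hat\gamma F_z(\rho\lambda)$ with $\|F_z\|_\infty\le\gamma/\hat\gamma$, and set $N:=W-\Delta[Z,S]$. By (5),

$$F:=(F_z\ \ \ N/\hat\varepsilon)\tag{8}$$

belongs to $\mathcal S$, and $F[Y,\Lambda]=\Delta[Z,S]+N=W$. Thus $F\in\mathcal I$ and $\Delta\in\hat{\mathbf\Delta}$. This applies to $\Delta_*$, so Lemma 3 gives $P\succeq0$.

*Construction of $\Delta'$:* Let $F_*$ be the function (8) for $\Delta_*$. Given $\Delta(\lambda)=F(\rho\lambda)J$ with $F\in\mathcal I$, set $\mu_0:=\rho\lambda_0$. Take $F'$ from Lemma 4 and $\varphi$ from the corresponding part of Lemma 5, and define

$$\Delta'(\lambda):=\big((1-\varphi)F_*+\varphi F'\big)(\rho\lambda)\,J.$$

Since $\varphi(\mu_0)=1$, we have $u^*\Delta'(\lambda_0)=u^*\Delta(\lambda_0)$.

*Gain bound:* On the unit disc,

$$\|(1-\varphi)F_*J+\varphi F'J\|\le|1-\varphi|\gamma+|\varphi|\hat\gamma.$$

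This is at most $2\gamma$ in case (i). In case (ii), it is at most $(1+\delta/3)(1+\delta/2)\gamma\le(1+\delta)\gamma$.

*Noise bound:* Let $E:=F'-F_*$ and let $E_n$ consist of its last $h$ columns. Since $\varphi$ is scalar and $E[Y,\Lambda]=0$, we have

$$(\varphi E)[Y,\Lambda]=E[Y,\Lambda]\,\varphi(\Lambda)=0.$$

By (6), this means

$$(\Delta'-\Delta_*)[Z,S]=-\hat\varepsilon\sum_{j\ge0}(\varphi E_n)_j\,\rho^jS^j.$$

The matrix $E_n(\mu)$ has rank at most two and norm at most $1+\varepsilon/\hat\varepsilon$. Hence $\|E_n(\mu)\|_F\le\sqrt2(1+\varepsilon/\hat\varepsilon)$. With $\|S\|\le1$, the Cauchy–Schwarz inequality and Parseval's identity give

$$\|(\Delta'-\Delta_*)[Z,S]\|_F\le\frac{\hat\varepsilon\,\|\varphi E_n\|_2}{\sqrt{1-\rho^2}}\le\sqrt2\,(\hat\varepsilon+\varepsilon)\frac{\|\varphi\|_2}{\sqrt{1-\rho^2}}.\tag{9}$$

The equation error of $\Delta'$ exceeds the left-hand side of (9) by at most $\varepsilon$. In case (i), it is thus at most

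$$\big(1+\sqrt{7.2}\,(1+\sqrt2)\big)\varepsilon<7.5\,\varepsilon.$$

In case (ii), it is at most

$$\Big(1+\tfrac{\sqrt2+\sqrt\delta}{3}\,e^{2\pi/\sqrt\delta}\Big)\varepsilon\le e^{2\pi/\sqrt\delta}\varepsilon.$$

In case (ii) we may also take $\varphi=1$. Then the gain bound is $\hat\gamma\le\gamma'$, and (9) bounds the error by $(3+\sqrt2)\varepsilon/\sqrt{\delta(1-\rho^2)}$. ∎

Stability and gain bounds fail at one frequency and in one direction. Theorem 6 therefore yields a converse for every interconnection.

**Theorem 7.** Under the hypotheses of Theorem 6, let $\mathcal P$ be either the property "(1) is stable" or the property "(1) is stable with energy gain less than one". Then

$$\mathcal P\text{ holds on }\mathbf\Delta_{\mathcal D}(\gamma',\varepsilon')\ \Longrightarrow\ \mathcal P\text{ holds on }\hat{\mathbf\Delta}\ \Longrightarrow\ \mathcal P\text{ holds on }\mathbf\Delta_{\mathcal D}(\gamma,\varepsilon).$$

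**Proof.** The second implication is Theorem 6(a). For the first, let $\mathcal P$ hold on $\mathbf\Delta_{\mathcal D}(\gamma',\varepsilon')$, and hence for $\Delta_*$.

*Stability:* Suppose that (1) is unstable for some element of $\hat{\mathbf\Delta}$. The segment joining it to $\Delta_*$ lies in $\hat{\mathbf\Delta}$. If $\det H_\Delta$ had no zero on the unit circle along this segment, its number of zeros in the disc would be constant by the argument principle. Hence $H_\Delta(\lambda_0)$ is singular for some $\Delta\in\hat{\mathbf\Delta}$ and $|\lambda_0|=1$.

Let $(p^*\ \ u^*)\ne0$ be a left null vector. The product $(p^*\ \ u^*)H_\Delta(\lambda_0)$ depends on $\Delta$ only through $u^*\Delta(\lambda_0)$. Thus $H_{\Delta'}(\lambda_0)$ is singular for the $\Delta'$ of Theorem 6(b), a contradiction.

*Performance:* Suppose that $\|G_\Delta(\lambda_0)\|\ge1$ for some $\Delta\in\hat{\mathbf\Delta}$ and $|\lambda_0|=1$. Choose a complex contraction $\Xi$ for which $I-\Xi G_\Delta(\lambda_0)$ is singular. By a Schur complement,

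$$\begin{pmatrix}I-\lambda_0A&-\lambda_0B_w&-\lambda_0B_d\\ -\Delta(\lambda_0)C_z&I-\Delta(\lambda_0)D_{zw}&-\Delta(\lambda_0)D_{zd}\\ -\Xi C_e&-\Xi D_{ew}&I-\Xi D_{ed}\end{pmatrix}$$

is singular. As before, it stays singular if $\Delta$ is replaced by a suitable $\Delta'\in\mathbf\Delta_{\mathcal D}(\gamma',\varepsilon')$. Since $H_{\Delta'}(\lambda_0)$ is nonsingular, we get $\|G_{\Delta'}(\lambda_0)\|\ge1$, a contradiction. ∎

**Remark 8.** Theorem 7 holds with the same factors for block diagonal uncertainties in which each block satisfies Assumptions 1 and 2 with its own data, rate and bounds. One replaces each block by its LFR (4) and applies Theorem 6(b) to each component of $u$. Constant full blocks are included with rate zero. What remains is a classical robustness problem with the same number of blocks.

**Remark 9.** A single ellipsoid for the Markov parameters cannot achieve absolute factors, even for complex scalar $\Delta$ and without data. Suppose that $\{c+Q^{1/2}v:\|v\|\le1\}$ contains the first $L$ coefficients of all elements of $\mathbf B_\rho$. Considering $\pm(\rho\lambda)^j$ gives $Q_{jj}\ge\rho^{2j}$. At each frequency, the associated responses fill a disc. Averaged over frequency, its squared radius is $\operatorname{tr}Q\ge(1-\rho^{2L})/(1-\rho^2)$, which is unbounded in $L$ and $\rho$.

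### 3.4 Stability Tests and Controller Design

We call the interconnection of the known parts of (1) and (4) the *extended plant*. Its state is $\mathrm{col}(x,\xi)$. If it is well-posed, let $(\mathcal A,\mathcal B,\mathcal C,\mathcal E)$ be the resulting realization of the channel $\tilde w\to\tilde z$, and let $M$ be its transfer matrix. For $|\lambda|=1$, define

$$\kappa(\lambda):=\frac{1-\rho^2}{|1-\rho^2\lambda^2|},\qquad\tau_0(\lambda):=\sqrt{\frac{1-\kappa(\lambda)}{1+\kappa(\lambda)}}.$$

**Theorem 10.** Under the hypotheses of Theorem 6, (1) is stable for all $\Delta\in\hat{\mathbf\Delta}$ if and only if the extended plant is well-posed and the following holds.

(a) For $\mathbb F=\mathbb C$: $\mathcal A$ is Schur stable and $\|M\|_\infty<1$. Equivalently, some $X\succ0$ satisfies the linear matrix inequality

$$\begin{pmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal E\end{pmatrix}\begin{pmatrix}X&0\\0&I\end{pmatrix}\begin{pmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal E\end{pmatrix}^{\!\top}\prec\begin{pmatrix}X&0\\0&I\end{pmatrix}.\tag{10}$$

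(b) For $\mathbb F=\mathbb R$: $\mathcal A$ is Schur stable and, for each $|\lambda|=1$, some $\tau\in(0,1]$ with $\tau\ge\tau_0(\lambda)$ satisfies

$$\sigma_2\begin{pmatrix}\operatorname{Re}M(\lambda)&-\tau^{-1}\operatorname{Im}M(\lambda)\\ \tau\operatorname{Im}M(\lambda)&\operatorname{Re}M(\lambda)\end{pmatrix}<1.\tag{11}$$

For $\rho=0$, condition (11) is the real stability radius test of Qiu et al. (1995). The eigenvalue argument below follows that paper and Bernhardsson et al. (1998).

**Proof.** Fix $|\lambda|\le1$ and consider the homogeneous equations of (1) and (4) in the unknowns $(x,w,\xi,\tilde w)$. The matrix $I-\rho\lambda U_{11}(\rho\lambda)$ is nonsingular, because $U$ is contractive. We can thus eliminate $(\xi,\tilde w)$, which leaves $H_\Delta(\lambda)$. In particular, stability for $\Omega=0$ means that the extended plant is well-posed and $\mathcal A$ is Schur stable.

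In that case we can instead eliminate $(x,w,\xi)$. Hence $H_\Delta(\lambda)$ is singular exactly if $I-\Omega(\lambda)M(\lambda)$ is. By scaling $\Omega$ to zero, robust stability is then equivalent to nonsingularity for all $\Omega\in\mathbf B_\rho$ and $|\lambda|=1$. For $\mathbb F=\mathbb C$, the values $\Omega(\lambda)$ are all complex contractions. Together with the bounded real lemma, this proves (a).

For (b), fix $|\lambda|=1$ and put $\mu=\rho\lambda$. Given complex vectors $g$ and $v$, apply Lemma 3 to

$$Y=(\operatorname{Re}g\ \ \operatorname{Im}g),\qquad W=(\operatorname{Re}v\ \ \operatorname{Im}v),\qquad\Lambda=\begin{pmatrix}\operatorname{Re}\mu&\operatorname{Im}\mu\\ -\operatorname{Im}\mu&\operatorname{Re}\mu\end{pmatrix}.$$

In the basis $\mathrm{col}(1,\pm i)$, the solution of (2) has the diagonal entries $(\|g\|^2-\|v\|^2)/(1-\rho^2)$. Its off-diagonal entries are $(g^\top g-v^\top v)/(1-\mu^2)$ and the conjugate. So a real $\Omega\in\mathbf B_\rho$ with $\Omega(\lambda)g=v$ exists exactly if $\kappa|g^\top g-v^\top v|\le\|g\|^2-\|v\|^2$.

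Set $\Phi:=M^*M-I$ and $\Psi:=M^\top M-I$, evaluated at $\lambda$. Taking $g=Mv$, we see that $I-\Omega M$ can be made singular at $\lambda$ exactly if

$$\kappa|v^\top\Psi v|\le v^*\Phi v\quad\text{for some }v\ne0.\tag{12}$$

Let $\theta(t)$ be the second largest eigenvalue of $v^*\Phi v+t\operatorname{Re}(v^\top\Psi v)$, viewed as a real quadratic form in $(\operatorname{Re}v,\operatorname{Im}v)$. For $t<1$ and $\tau^2=(1-t)/(1+t)$, the coordinates $(\operatorname{Re}v,\tau\operatorname{Im}v)$ show that (11) is equivalent to $\theta(t)<0$. As $\theta$ is continuous, it remains to prove that (12) is equivalent to $\theta\ge0$ on $[0,\kappa]$.

If (12) holds, all these forms are nonnegative on the real plane $\mathbb Cv$, so $\theta\ge0$. Conversely, let $t_0$ minimize $\theta$ on $[0,\kappa]$, assume $\theta(t_0)\ge0$, and let $\mathcal N$ be the eigenspace of the form at $t_0$ for $\theta(t_0)$. For $v\in\mathcal N$, we have $\Phi v+t_0\overline{\Psi v}=\theta(t_0)v$ and hence

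$$v^*\Phi v=\theta(t_0)\|v\|^2-t_0\,\overline{v^\top\Psi v}.\tag{13}$$

The slopes at $t_0$ of the eigenvalue branches through $\theta(t_0)$ are the eigenvalues of $\operatorname{Re}(v^\top\Psi v)$ restricted to $\mathcal N$. If $t_0>0$, then $v^\top\Psi v$ is real on $\mathcal N$ by (13). There are three cases.

- If $0<t_0<\kappa$, minimality prevents this form from being definite. Some nonzero $v\in\mathcal N$ has $v^\top\Psi v=0$.
- If $t_0=\kappa$, the form is not positive definite. Some nonzero $v\in\mathcal N$ has $v^\top\Psi v\le0$.
- If $t_0=0$, then $\mathcal N$ is the top eigenspace of $\Phi$. If its complex dimension is at least two, it contains some $v\ne0$ with $v^\top\Psi v=0$. Otherwise $\mathcal N=\mathbb Cv$ with $\|v\|=1$, and $\theta(t)=\theta(0)-t|v^\top\Psi v|+o(t)$ forces $v^\top\Psi v=0$.

In each case, (13) gives (12). ∎

The LFR (4) does not depend on the interconnection, so it can also be used for design.

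**Corollary 11.** Under the hypotheses of Theorem 6, let (1) have an additional control input and measured output, and let $D_{zw}=0$. Consider the standard $H_\infty$ problem of finding a real finite-dimensional LTI controller that internally stabilizes the extended plant and achieves $\|M\|_\infty<1$ in closed loop.

(a) Every solution stabilizes (1) for all $\Delta\in\mathbf\Delta_{\mathcal D}(\gamma,\varepsilon)$, real or complex.

(b) If there is no solution, then no real finite-dimensional LTI controller stabilizes (1) for all complex $\Delta\in\mathbf\Delta_{\mathcal D}(\gamma',\varepsilon')$.

**Proof.** Apply Theorems 7 and 10(a) to the controlled interconnection. ∎

This problem can be solved with linear matrix inequalities (Gahinet and Apkarian, 1994). The corollary covers both situations listed in Subsection 2.2. Part (b) does not presuppose a common Lyapunov function.

**Remark 12.** Away from the frequencies $0$ and $\pi$, the test (10) also has a converse with real uncertainties. Use row (i), let $\Delta_*$ be real and let $\mathcal A$ be Schur stable. Suppose that $\|M(\lambda_0)\|\ge1$ at some $\lambda_0=e^{i\omega}$ with $2\rho|\sin\omega|\ge1-\rho^2$. The preceding proofs give a complex $\Delta'\in\mathbf\Delta_{\mathcal D}(2\gamma,7.5\varepsilon)$ for which $H_{\Delta'}(\lambda_0)$ is singular.

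With $\mu_0=\rho\lambda_0$, normalize $\chi(\mu)=c(\mu-\bar\mu_0)/(1-\mu_0\mu)$ by $\chi(\mu_0)=1$. Then $|c|\le\sqrt2$, and $\|\chi(\rho S)\|\le\sqrt2$ by von Neumann's inequality. Add to the coefficients of $\Delta_*$ twice the real parts of those of $\chi(\rho\lambda)(\Delta'-\Delta_*)(\lambda)$. The result is real, agrees with $\Delta'$ at $\lambda_0$ and, by the triangle inequality, lies in $\mathbf\Delta_{\mathcal D}(10\gamma,26\varepsilon)$.

### 3.5 Long Horizons

The LFR (4) has up to $h$ states. Since $S$ may be any contraction, we can first compress the data by a moment-matching projection (de Villemagne and Skelton, 1987). For $L\ge1$, let the columns of $Q$ form an orthonormal basis of the space spanned by the rows of $W,Z,ZS,\dots,ZS^{L-1}$. Set

$$\tilde{\mathcal D}=(\tilde Z,\tilde W,\tilde S):=(ZQ,\ WQ,\ Q^\top SQ).$$

**Corollary 13.** Let Assumptions 1 and 2 hold with $\varepsilon>0$, and choose $L\ge1$ with

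$$\rho^L\le\frac{(1-\rho)\,\varepsilon}{40\,\gamma\,\|Z\|_F}.$$

Construct (4) from $\tilde{\mathcal D}$ and row (i), with $1.05\,\varepsilon$ in place of $\varepsilon$. Then (4) has at most $n_w+Ln_z$ states. Theorems 6, 7 and 10 and Corollary 11 hold for the original data with $\gamma'=2\gamma$ and $\varepsilon'=8\varepsilon$.

**Proof.** We have $\|\tilde S\|\le1$ and, by induction, $\tilde Z\tilde S^j=ZS^jQ$ for $j<L$. The truncated residual $R=W-\sum_{j<L}\Delta_jZS^j$ satisfies $R=RQQ^\top$. It thus has the same Frobenius norm as its compressed counterpart $RQ$.

For $\Delta\in c\gamma\mathbf B_\rho$, each of the two tails has norm at most $c\gamma\rho^L\|Z\|_F/(1-\rho)\le c\varepsilon/40$. Therefore

$$\mathbf\Delta_{\mathcal D}(\gamma,\varepsilon)\subset\mathbf\Delta_{\tilde{\mathcal D}}(\gamma,1.05\,\varepsilon),\qquad\mathbf\Delta_{\tilde{\mathcal D}}(2\gamma,7.875\,\varepsilon)\subset\mathbf\Delta_{\mathcal D}(2\gamma,8\varepsilon).$$

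The claims follow by applying the stated results to $\tilde{\mathcal D}$. ∎

For fixed $\rho$, the number of states is logarithmic in $\gamma\|Z\|_F/\varepsilon$. If $S$ is a shift and $L$ is fixed, the cost of the compression is linear in $h$.

### 3.6 On Assumptions 1 and 2

Assumption 1 cannot be weakened to exponential stability with a gain bound. Let $\mathbf E_\gamma$ be the set of all $\Delta$ with coefficients in $\mathbb F$ that are analytic near the closed unit disc and satisfy $\|\Delta\|_\infty<\gamma$.

**Lemma 14.** Let $\Delta_*\in\mathbf E_\gamma$ and $h\ge1$. If (1) is stable for all $\Delta\in\mathbf E_\gamma$ that share their first $h$ coefficients with $\Delta_*$, then it is stable for all $\Delta\in\mathbf E_\gamma$.

**Proof.** Otherwise, as in the proof of Theorem 7, $H_\Delta(\lambda_0)$ is singular for some $\Delta\in\mathbf E_\gamma$ and $|\lambda_0|=1$. We need a real finite Blaschke product $b$ that is divisible by $\lambda^h$ and satisfies $b(\lambda_0)=1$. If $\lambda_0^{2h}=1$, take $b=\lambda^{2h}$. If not, take

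$$b(\lambda)=\lambda^{2h}\Big(\frac{\lambda-s}{1-s\lambda}\Big)^2$$

with a suitable $s\in(-1,1)$. Such an $s$ exists because $\lambda_0$ is not real, so the second factor at $\lambda_0$ runs through the unit circle except for the point $1$.

Let $a$ be the function (7) and set $\Delta':=(a\circ b)\Delta_*+(1-a\circ b)\Delta$. For small $\delta$, this belongs to $\mathbf E_\gamma$. It shares its first $h$ coefficients with $\Delta_*$ and satisfies $\Delta'(\lambda_0)=\Delta(\lambda_0)$, a contradiction. ∎

With the prior $\mathbf E_\gamma$, experiments of length $h$ from rest therefore certify stability only if the prior alone does. This is so even without noise and with access to all signals.

Assumption 2 also applies to input-output data of a general LFR with known initial state and with $\Delta_*$ at rest. Suppose that the first $\sigma$ samples of $w$ vanish on the kernel of the lifted map from $w$ to the measured output. This is stronger than the kernel inclusion of Holicki and Scherer (2022), who only need to recover the effect of $w$ on the state and the error signal.

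The first $\sigma$ samples of $w$ and $z$ can then be computed from the data, up to errors $L_wn$ and $L_zn$. Here $n$ is the stacked noise and $L_w,L_z$ are known matrices. If $\|n\|\le\bar n$, Assumption 2 holds on the horizon $\sigma$ with $\varepsilon=(\|L_w\|+\gamma\|L_z\|)\bar n$, and all our guarantees apply. The converses then refer to this equation error bound, which may admit more systems than the original noise bound does.

## 4. EXAMPLE

Consider the loop

$$x(k+1)=0.99\,x(k)+0.1\,w(k),\qquad z=x,\qquad w=\Delta z,$$

with $\gamma=1$ and $\rho=0.9$. The transfer function from $w$ to $z$ is $G(\lambda)=0.1\lambda/(1-0.99\lambda)$ and has peak gain $10$. The prior alone does not guarantee stability.

Suppose that one steady-state experiment shows $|\Delta_*(1)|\le\varepsilon$. This corresponds to $\mathcal D=(1,0,1)$. With row (i), we have $Y=\sqrt2\,\mathrm{col}(1,\varepsilon)$ and $P=2(1+\varepsilon^2)/(1-\rho^2)$. For suitable bases $K_1$ and $K_2$, the LFR (4) is

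$$w=\tilde w,\qquad\tilde z=\sqrt{\frac{2}{1+\varepsilon^2}}\begin{pmatrix}\dfrac{\rho(1-\lambda)}{1-\rho^2\lambda}\\[2mm] \varepsilon\end{pmatrix}z.$$

Since $\rho^2/(1-\rho^2)^2<22.5$, we obtain on the unit circle

$$\|M(\lambda)\|^2\le\frac{0.02\,(\varepsilon^2+22.5\,|1-\lambda|^2)}{10^{-4}+0.99\,|1-\lambda|^2}\le\max\{200\,\varepsilon^2,\ 0.46\}.$$

Thus (10), for an extended plant with two states, certifies stability for compatible uncertainties of every order whenever $\varepsilon\le0.07$. No valid test can succeed for $\varepsilon\ge0.1$, because the constant $\Delta=0.1$ is then compatible and places a pole at one.

## 5. CONCLUSIONS

For an LTI uncertainty of unknown order with known decay rate and gain bound, data with an energy-bounded equation error can be absorbed into an LFR with one unstructured block. For stability and energy gain, the loss is at most an absolute factor in the two assumed bounds, whatever the interconnection. The proof combines a rank-two completion of realizations with a localization in frequency.

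Several questions remain open. We do not know the best factors, or whether the exponential dependence on $\delta$ can be avoided uniformly in $\rho$. The converse for design uses complex coefficients, and Remark 12 removes this restriction only for violations away from the frequencies $0$ and $\pi$. Finally, we have no converse in terms of noise that enters an LFR at arbitrary locations.
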